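# Budget Overshoot in Recursively-Constrained Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursively-Constrained POMDP (RC-POMDP) enforces its budget on every history, but it charges each step only the cost expected under the current belief. The cost actually incurred depends on the hidden states and can exceed the budget. We bound this overshoot for every finite model, with no mixing or observability assumption. Let $\Gamma(N)$ be the largest mean absolute difference between the two costs over $N$ steps, and let $\sigma(L)=\max_{N\le L}\Gamma(N)/\sqrt N$. With $n$ states and effective horizon $H$, every admissible policy overshoots by $O(n\,\sigma(H/z)\sqrt{zH})$, except with probability $e^{-z}$. Once restarts are allowed, this bound is attained in every model, up to factors depending only on $n$. Thus a first moment determines the whole worst-case tail, and a proportional overshoot either has constant probability or is exponentially unlikely. Six-state models realize every growth rate $H^\alpha$ with $1/2<\alpha<1$. When beliefs forget their prior exponentially fast, we also prove a Bernstein bound at scale $\sqrt{\hat c\ln(eH/\hat c)}$ for budget $\hat c$, and show that the logarithm is necessary.

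## 1 Introduction

A Constrained POMDP (C-POMDP) limits expected total cost. Ho et al. (2024) observed that its optimal policies may knowingly overspend on some histories and compensate on others. Their RC-POMDP prevents this by imposing the budget after every history. They remark that violations during execution can then arise only from uncertainty about the state. How large can these remaining violations be?

**Example 1 (Abrasive Terrain).** A rover drives forever on ground that is abrasive with probability $p$. Each step on abrasive ground costs 1, and the discount factor is $\gamma=1-1/H$. Without a sensor, the rover is charged $p$ per step, so driving is admissible for the budget $\hat c=pH$. Yet with probability $p$ it incurs $\hat c/p$. Now add a vibration sensor whose independent readings are correlated, however weakly, with the terrain. The overshoot of every admissible policy drops to order $\sqrt H$ (Remark 1).

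In the first case, recursion guarantees no more than Markov's inequality, which a C-POMDP already provides. In the second, it yields a chance constraint on the true cost. General models are harder to analyze. Belief errors can persist for a long time, the policy can steer towards situations where they do, and the belief may never forget its prior.

Our main observation is that large accounting errors on disjoint time intervals obey a product bound in every finite POMDP, as though they were independent. From it we obtain (i) a tail bound on the overshoot for all RC-POMDPs and (ii) a matching lower bound for every model with restarts. We also give (iii) models with every growth exponent between $1/2$ and $1$, and (iv) a sharper bound for small budgets when beliefs forget their prior.

**Related Work.** Chance constraints (Santana et al., 2016) and worst-case guarantees (Chatterjee et al., 2017) restrict outcomes by changing the planning problem. We study what the recursive constraint already implies. We know of no earlier bound on its overshoot beyond Markov's inequality.

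The closest mathematical work is van Handel (2014), which builds on Weissman and Merhav (2004). It gives conditions under which realized losses and their conditional expectations have the same long-run average. Those results are asymptotic and concern stationary processes that the decisions do not affect. Finite-time concentration is known under mixing assumptions (Glynn and Ormoneit, 2002; Kontorovich and Ramanan, 2008). Exponential forgetting of the prior is known under Dobrushin conditions (McDonald and Yüksel, 2020) and under observability (Golowich et al., 2022). Theorems 1 and 2 need none of these assumptions and cover all policies.

Several proof ideas are borrowed. Turning a uniform first-moment bound into an exponential tail goes back to John and Nirenberg (1961) and Hoffmann-Jørgensen (1974). Their stopping arguments do not apply directly, since the agent cannot see when its error becomes large. The principle that $n$ hidden states carry at most $\ln n$ nats about future observations is used by Sharan et al. (2018). Section 5 uses a Poisson-equation corrector, as do Glynn and Ormoneit.

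## 2 Recursively-Constrained POMDPs

**Definition 1 (RC-POMDP; Ho et al., 2024).** An RC-POMDP $\mathcal M$ consists of a finite POMDP $(S,A,O,T,R,Z,\gamma,b_0)$, a cost $C:S\times A\to[0,1]$, and a budget $\hat c\ge0$. Action $a$ moves state $s$ to $s'$ with probability $T(s,a,s')$, and then $o$ is observed with probability $Z(s',a,o)$. A policy $\pi$ maps each history $h_t=(a_0,o_0,\dots,a_{t-1},o_{t-1})$ to a distribution over actions.

Let $b_t$ be the law of $s_t$ given $h_t$. Put $C(b,a)=\sum_s b(s)C(s,a)$ and $W(h_t)=\sum_{u<t}\gamma^uC(b_u,a_u)$, and let $V_C^\pi(h_t)$ be the expected discounted cost from $h_t$ onward. The policy is *admissible* if
$$W(h_t)+\gamma^tV^\pi_C(h_t)\le\hat c \tag{1}$$
at every history of positive probability.

Vector costs can be rescaled and treated one coordinate at a time. We write $n=|S|$, $H=1/(1-\gamma)$ and $\|Y\|_z=(\mathbb E|Y|^z)^{1/z}$. The letter $K$ denotes an absolute constant that may change from line to line.

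The *realized cost* and the *charged cost* are
$$X=\sum_{t\ge0}\gamma^tC(s_t,a_t),\qquad W=\sum_{t\ge0}\gamma^tC(b_t,a_t).$$

**Proposition 1.** *A policy is admissible if and only if $W\le\hat c$ almost surely.*

Indeed, (1) implies $W(h_t)\le\hat c$ for all $t$. Conversely, the left side of (1) equals $\mathbb E[W\mid h_t]$.

**Problem 1 (Overshoot Problem).** Determine how large $(X-\hat c)^+$ can be under an admissible policy, as a function of the horizon and the confidence level.

For C-POMDPs this problem is trivial. Even with a single state and actions of cost 0 and 1, a feasible policy can toss a coin and pay $H$ with probability $\hat c/H$.

## 3 The Error Profile

Let $\mathcal B$ be the set of beliefs whose support is contained in the support of some belief reachable from $b_0$. It is closed under Bayes updates. For a run started from a prior in $\mathcal B$, with beliefs computed from that prior, put
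$$\delta_t=C(s_t,a_t)-C(b_t,a_t),\qquad \Delta_I=\sum_{t\in I}\delta_t,\qquad \Delta_N=\Delta_{[0,N)}.$$

**Definition 2 (Error Profile).** For integers $N\ge1$ and reals $L\ge1$,
$$\Gamma(N)=\sup_{b\in\mathcal B,\ \pi}\mathbb E^{b,\pi}|\Delta_N|,\qquad \sigma(L)=\max_{1\le N\le L}\frac{\Gamma(N)}{\sqrt N}.$$

The profile does not depend on $\gamma$, $\hat c$ or $R$. Clearly $\Gamma(N)\le N$, and conditioning on the history shows that $\Gamma$ is subadditive. We also have
$$|\delta_t|\le2\Gamma(1)\ \text{ a.s.},\qquad \sigma(4L)\le3\sigma(L). \tag{2}$$
For the first bound, apply the definition of $\Gamma(1)$ to the uniform prior on any two states in the support of $b_t$. For the second, split $N\le4L$ into at most eight parts of length at most $L$, which gives $\Gamma(N)\le\sigma(L)\sqrt{8N}$.

**Remark 1.** Suppose that $C(s,a)=\mathbb E[g(a,o)\mid s,a]$ for some function $g$, as for the sensor in Example 1. Then
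$$\delta_t=[C(s_t,a_t)-g(a_t,o_t)]+[g(a_t,o_t)-C(b_t,a_t)].$$
The first bracket is a martingale difference given the states and history. The second is one given the history alone. Hence $\sigma\le2\max|g|$.

A lower bound valid for every model requires that the agent can repeat its task and spend leftover budget.

**Definition 3 (Restartable Version).** For $b\in\mathcal B$, the model $\mathcal M[b]$ has initial belief $b$ and two extra *restart* actions. Both redraw the state from $b$ and emit a fixed observation. One costs 0 in every state, and the other costs 1. Let $\Omega_z(H)$ be the supremum of $\|(X-\hat c)^+\|_z$ over all $b\in\mathcal B$, budgets $\hat c$, and admissible policies of $\mathcal M[b]$ with discount $1-1/H$.

Throughout, $\Gamma$ and $\sigma$ refer to the original model $\mathcal M$.

## 4 Theoretical Analysis of the Overshoot

The proofs for this section and the next are in the appendices.

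**A Tail Bound for Every Model.** We begin with the product bound.

**Lemma 1 (Decoupling).** *Fix a prior in $\mathcal B$, a deterministic policy, disjoint finite time intervals $I_1,\dots,I_m$, and $r_1,\dots,r_m>0$. Then*
$$\mathbb P\big(|\Delta_{I_i}|\ge r_i\text{ for all }i\big)\le\prod_{i=1}^m\left(\frac{6n\,\Gamma(|I_i|)}{r_i}\right)^{1/3}.$$

An error far above $\Gamma$ on an interval is either unlikely given the true starting state, or accompanied by observations that strongly favor that state over the agent's belief. The product of the corresponding likelihood ratios has mean at most $n^m$, so the second case cannot recur often. A multiscale argument then extracts many such intervals from one large total error.

**Theorem 1.** *For every RC-POMDP, every policy and every $1\le z\le H$,*
$$\|X-W\|_z\le Kn\,\sigma(H/z)\sqrt{zH}.$$
*Consequently, every admissible policy satisfies*
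$$\mathbb P\left(X>\hat c+Kn\,\sigma(H/z)\sqrt{zH}\right)\le e^{-z}.$$

**Optimality in Every Model.** With restarts, the same expression is also a lower bound.

**Theorem 2.** *Theorem 1 holds in every $\mathcal M[b]$ with $n^2$ in place of $n$. For every integer $1\le z\le H/4$,*
$$K^{-1}\sigma(H/z)\sqrt{zH}\ \le\ \Omega_z(H)\ \le\ Kn^2\sigma(H/z)\sqrt{zH}.$$
*The lower bound is achieved by a deterministic policy with $W=\hat c=H/2$ almost surely, and this policy satisfies*
$$\mathbb P\left(X\ge\hat c+K^{-1}\sigma(H/z)\sqrt{zH}\right)\ge(Kn)^{-4z}.$$

This policy is optimal when the reward equals the cost, so planning optimally does not avoid the overshoot. Theorem 2 also gives a scaling law that makes no reference to $\Gamma$. Up to factors depending only on $n$,
$$\Omega_z(H)\asymp z\,\Omega_1(H/z).$$

**Corollary 1.** *For each model, exactly one of the following holds.*

1. *For every $\epsilon>0$ there is an $L$ such that, for all $H\ge L$ and all budgets, every admissible policy of every $\mathcal M[b]$ has $\mathbb P(X>\hat c+\epsilon H)\le e^{-H/L}$.*
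2. *There is an $\epsilon>0$ such that, for every $H\ge4$, some admissible policy of some $\mathcal M[b]$ with budget $H/2$ has $\mathbb P(X>\hat c+\epsilon H)\ge\epsilon$.*

*The first holds if and only if $\Gamma(N)=o(N)$.*

**Intermediate Growth Rates.** Example 1 might suggest that a finite model has overshoot either $O(\sqrt H)$ or of order $H$. This is false.

**Theorem 3.** *For every $\alpha\in(1/2,1)$ there is a model with six states, two actions and two observations for which $\Gamma(N)=\Theta(N^\alpha)$.*

In these models the agent can spend time to make a hidden bias last longer. By Theorem 2, the worst-case probability of an overshoot $x$ in their restartable versions is
$$\exp\left(-\Theta\big((x/H^\alpha)^{1/(1-\alpha)}\big)\right)$$
for $x$ between a large multiple of $H^\alpha$ and a small multiple of $H$.

## 5 Small Budgets

The bounds above are uniform in $\hat c$. When $\hat c\ll H$, more is true under an additional assumption. Let $b^s_t$ and $\bar b_t$ be the beliefs computed from the point mass at $s$ and from the uniform prior. A model is *forgetting* if there are $D$ and $\rho<1$ with
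$$\mathbb E^{s,\pi}\|b_t^s-\bar b_t\|_1\le D\rho^t\qquad\text{for all }s,\pi,t. \tag{3}$$
Golowich et al. (2022) establish this for arbitrary transitions when the observation matrix, common to all actions, satisfies $\|Z^\top(b-b')\|_1\ge\beta\|b-b'\|_1$ for some $\beta>0$ and all beliefs $b,b'$.

**Theorem 4.** *In a forgetting model there is a constant $K'$, depending only on $n$, $D$ and $\rho$, such that every admissible policy satisfies, for $0<x\le H-\hat c$,*
$$\mathbb P(X\ge\hat c+x)\le3\exp\left(-\frac{x^2}{K'(\hat c+x)\ln\frac{eH}{\hat c+x}}\right).$$

For independent costs, Bernstein's inequality has no logarithm. Here it is needed, because a belief may take about $\ln(1/p)$ steps to recognize a costly state to which it gave probability $p$.

**Proposition 2.** *There is a two-state forgetting model with the following property. Along any sequence with $H/\hat c\to\infty$ and $\hat c/\ln(H/\hat c)\to\infty$, there are admissible policies such that, for every fixed $x>0$,*
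$$\liminf\ \mathbb P\left(X\ge\hat c+x\sqrt{\hat c\ln(H/\hat c)}\right)\ge\mathbb P(\mathcal N(0,1)\ge2x).$$

## 6 Conclusion and Future Work

Recursive constraints imply a chance constraint on the realized cost, with a margin set by the mean accounting error at a shorter horizon. When restarts are allowed, this margin has the right order in every finite model.

The absolute constant in our proof of Theorem 1 is very large, so the result gives rates rather than usable numerical margins. We have not determined the best dependence on $n$. We also give no general algorithm for finding the growth of $\Gamma$. Checkable conditions beyond Remark 1 would be useful for choosing budgets.

## References

- K. Chatterjee, P. Novotný, G. A. Pérez, J.-F. Raskin, and Đ. Žikelić. Optimizing expectation with guarantees in POMDPs. *AAAI*, 2017.
- P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56, 2002.
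- N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- Q. H. Ho, T. Becker, B. Kraske, Z. Laouar, M. S. Feather, F. Rossi, M. Lahijanian, and Z. Sunberg. Recursively-constrained partially observable Markov decision processes. *UAI*, 2024. arXiv:2310.09688.
- J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.* 52, 1974.
- F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.
- L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* 36, 2008.
- C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.* 25, 2020.
- P. Santana, S. Thiébaux, and B. Williams. RAO\*: an algorithm for chance-constrained POMDP's. *AAAI*, 2016.
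- V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- R. van Handel. Ergodicity, decisions, and partial information. *Séminaire de Probabilités XLVI*, 2014. arXiv:1208.3213.
- T. Weissman and N. Merhav. Universal prediction of random binary sequences in a noisy environment. *Ann. Appl. Probab.* 14, 2004.

## A Proof of Lemma 1

Let $\mathcal G_t$ be generated by $h_t$ and $s_0,\dots,s_t$. For a history segment $g$, let $P^b(g)$ be the probability of its observations when its actions are applied from a state drawn from $b$. A superscript $s$ denotes the point mass at $s$.

**One interval.** Fix a deterministic policy, $b\in\mathcal B$, a state $s$ with $b(s)>0$, and integers $1\le u\le N$. Let $Y=\sum_{t<u}C(s_t,a_t)$, and let $Y^b=\sum_{t<u}C(b_t,a_t)$ with beliefs computed from $b$. Put $\Lambda=P^s(h_N)/P^b(h_N)$. We claim that
$$\mathbb E^s\left[\Lambda^{-1/2}\,\mathbf 1\{|Y-Y^b|\ge r\}\right]\le(6\Gamma(u)/r)^{1/2}. \tag{4}$$

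Let $b'\in\mathcal B$ be the average of $b$ and the point mass at $s$. Its law on trajectories is the average of the two laws, so
$$\mathbb E^s|Y-Y^{b'}|+\mathbb E^b|Y-Y^{b'}|\le2\Gamma(u).$$
Since $Y^{b'}-Y^b$ is a function of the history,
$$\mathbb E^s\big[\Lambda^{-1}|Y^{b'}-Y^b|\big]\le\mathbb E^b|Y^{b'}-Y^b|\le\mathbb E^b|Y-Y^{b'}|+\Gamma(u).$$
The triangle inequality now gives
$$\mathbb E^s\big[\min(1,\Lambda^{-1})\,|Y-Y^b|\big]\le3\Gamma(u).$$
Also $\mathbb E^s\max(1,\Lambda^{-1})\le2$. Writing $\Lambda^{-1}$ as the product of this minimum and maximum, we obtain (4) from Cauchy–Schwarz and Markov's inequality.

**Many intervals.** Let $t_1<\dots<t_m$ be the left endpoints of the intervals, and put $t_{m+1}=t_m+|I_m|$. Let $g_i$ be the history segment on $[t_i,t_{i+1})$, and define
$$\Lambda_i=P^{s_{t_i}}(g_i)/P^{b_{t_i}}(g_i),\qquad \chi_i=\mathbf 1\{|\Delta_{I_i}|\ge r_i\}.$$
The variable $\chi_i\Lambda_i^{-1/2}$ is $\mathcal G_{t_{i+1}}$-measurable, and (4) bounds its mean given $\mathcal G_{t_i}$. Hence
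$$\mathbb E\prod_i\chi_i\Lambda_i^{-1/2}\le\prod_i(6\Gamma(|I_i|)/r_i)^{1/2}. \tag{5}$$

Next, condition on $h_{t_1}$. The product $\prod_iP^{b_{t_i}}(g_i)$ is the probability of $g=(g_1,\dots,g_m)$. Therefore
$$\mathbb E\prod_i\Lambda_i=\sum_{x\in S^m}\sum_g\mathbb P(s_{t_i}=x_i\ \forall i\mid g)\prod_iP^{x_i}(g_i)\le n^m. \tag{6}$$
For the last step, bound the conditional probability by 1. Then sum out $g_m,\dots,g_1$ in turn, over segments consistent with the policy.

Finally,
$$\prod_i\chi_i=\Big(\prod_i\chi_i\Lambda_i^{-1/2}\Big)^{2/3}\Big(\prod_i\Lambda_i\Big)^{1/3}.$$
Hölder's inequality with (5) and (6) proves the lemma. ∎

## B Proof of Theorem 1

We first show that, for every prior in $\mathcal B$, every policy, every $N$ and all $L,z\ge1$,
$$\|\Delta_N\|_z\le Kn\,\sigma(L)\left(N/\sqrt L+z\sqrt L\right). \tag{7}$$
A randomized policy is a mixture of deterministic policies, and the belief at a given history does not depend on the policy. So we may take the policy to be deterministic. If $\sigma(L)=0$, all $\delta_t$ vanish by (2), so assume $\sigma(L)>0$.

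Choose $J$ with $16^J\le L<16^{J+1}$, and put
$$r_j=6\cdot3^{99}\,n\,\sigma(L)\,4^j\qquad(0\le j\le J).$$
An interval of length at most $16^j$ with threshold $r_j$ contributes a factor of at most $3^{-33}$ in Lemma 1. By (2), $|\delta_t|<r_0$. For this argument, set $\delta_t=0$ for $t\ge N$.

**Extracting intervals.** A *level-$j$ block* is an interval $[i16^j,(i+1)16^j)$. For $j\ge1$, it has 16 children of level $j-1$. To *scan* it, read the children from left to right, maintaining a run of consecutive children that is initially empty.

- If the next child $Q'$ has $|\Delta_{Q'}|\ge r_j$, call it *heavy*. Discard the current run, scan $Q'$ recursively, and start a new empty run.
- Otherwise append $Q'$ to the run. If the run now has $|\Delta_{\rm run}|\ge r_j$, output it as a *level-$j$ witness* and start a new empty run.

Level-0 blocks are never heavy, and all witnesses are disjoint. For a block $Q$, let $\omega(Q)$ be the number of witnesses minus the number of heavy blocks found when scanning $Q$, counting all depths. Set $\omega=0$ at level 0. We claim that, at level $j$,
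$$\omega(Q)\ge0,\qquad|\Delta_Q|<(3\omega(Q)+1)\,r_j. \tag{8}$$

This holds at level 0. For the induction step, let $Q'$ be a heavy child. Then
$$4r_{j-1}\le|\Delta_{Q'}|<(3\omega(Q')+1)r_{j-1},$$
so $\omega(Q')\ge2$. This child adds $\omega(Q')-1$ to $\omega(Q)$. Together with the run discarded before it, it adds to $|\Delta_Q|$ at most
$$r_j+\tfrac14(3\omega(Q')+1)r_j\le3(\omega(Q')-1)r_j.$$
Each level-$j$ witness adds 1 to $\omega(Q)$ and less than $2r_j$ to $|\Delta_Q|$. The final unfinished run adds less than $r_j$. This proves (8).

Scan the $k=\lceil N/16^J\rceil$ level-$J$ blocks covering $[0,N)$, and let $w$ be the total number of witnesses. By (8), there are at most $w$ heavy blocks, and
$$|\Delta_N|\le(3w+k)\,r_J. \tag{9}$$

**Counting outcomes.** For each scanned block, record a word of length 16 saying whether each child was heavy, completed a witness, or neither. List the words in the order in which the scans begin. The list determines the position and level of every witness, and no complete list is a proper prefix of another.

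If $w=m\ge k$, the list has at most $2m$ words, so there are at most $3^{32m}$ such lists. Each has probability at most $3^{-33m}$, by Lemma 1 applied to its witnesses intersected with $[0,N)$. Thus $\mathbb P(w=m)\le3^{-m}$ for $m\ge k$.

Since $m^z\le(z/e)^ze^m$ and $\sum_{m\ge1}(e/3)^m<10$, we get $\|w\|_z\le k+4z$. By (9),
$$\|\Delta_N\|_z\le(4N16^{-J}+16z)\,r_J.$$
As $\sqrt L/4<4^J\le\sqrt L$, this proves (7).

**Discounting.** We have
$$X-W=\sum_{N\ge1}(1-\gamma)\gamma^{N-1}\Delta_N,$$
and the weights form a probability distribution with mean $H$. Minkowski's inequality and (7) with $L=H/z$ give the moment bound. The tail bound follows from Proposition 1 and $\mathbb P(|Y|>e\|Y\|_z)\le e^{-z}$. ∎

## C Proofs of Theorem 2 and Corollary 1

**Stopped errors.** Fix a prior in $\mathcal B$, a deterministic policy of $\mathcal M$, and a stopping time $\tau\le N$ of the history. Since $\mathbb E[\delta_t\mid h_t]=0$, we have $\mathbb E\Delta_\tau=0$. We claim that
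$$\mathbb E\Delta_\tau^2\le Kn^2\sigma(N)^2\,\mathbb E\tau. \tag{10}$$

The event $\{\tau\ge2^j\}$ is determined by $h_{2^j-1}$. On it, let $\eta_j$ be the error on $[2^j-1,2^{j+1}-1)\cap[0,\tau)$. This is the error on the whole interval minus the error on its part from $\tau$ onward. Apply (7) to each of these, conditionally on the history at its left endpoint, with $L=2^j$ and $z=4$. This gives
$$\mathbb E[\eta_j^4\mid h_{2^j-1}]\le a^44^j,\qquad a=Kn\,\sigma(N).$$
So $Y=\sum_{2^j\le\tau}2^{-j}\eta_j^4$ satisfies $\mathbb EY\le2a^4\mathbb E\tau$. By Hölder's inequality,
$$|\Delta_\tau|\le\Big(\sum_{2^j\le\tau}2^{j/3}\Big)^{3/4}Y^{1/4}\le K(\tau Y)^{1/4}.$$
Squaring and applying Cauchy–Schwarz proves (10).

**Upper bound.** Run a deterministic policy of $\mathcal M[b]$ for $N$ steps from any prior in $\mathcal B$. Restart steps have zero error. They divide the run into episodes of total length at most $N$.

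Each episode after the first begins in a freshly drawn state. Its error therefore has mean zero given all earlier episodes, including their hidden states. The episode errors are thus orthogonal, and (10) gives $\mathbb E\Delta_N^2\le Kn^2\sigma(N)^2N$.

Hence the function $\sigma$ of $\mathcal M[b]$ is at most $Kn$ times that of $\mathcal M$. Applying Theorem 1 to $\mathcal M[b]$ proves the upper bounds.

**Lower bound.** Put $L=H/(4z)\ge1$. Choose $u\le L$ with $\Gamma(u)=\sigma(L)\sqrt u$. Then choose $b\in\mathcal B$ and a deterministic $\pi$ with $\mathbb E|\Delta_u|\ge\Gamma(u)/2$. We use that $\gamma^t\ge1-t/H\ge1/2$ for $t\le H/2$.

Let $\xi_v=\sum_{t<v}\gamma^t\delta_t$. Summation by parts gives
$$\Delta_u=\gamma^{1-u}\xi_u-\sum_{v=1}^{u-1}(\gamma^{-v}-\gamma^{1-v})\,\xi_v.$$
The absolute values of the coefficients sum to at most 3. So some $v\le u$ has $\mathbb E|\xi_v|\ge\Gamma(u)/6$.

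Let $k=\lfloor L/u\rfloor\ge L/(2u)$. In $\mathcal M[b]$, play $zk$ episodes, each consisting of $v$ steps of $\pi$ and a free restart. They end at a fixed time $t^*\le2uzk\le H/2$, with $W(h_{t^*})\le H/2$.

Since $\gamma\ge1/2$, the greedy algorithm writes every number in $[0,\gamma^{t^*}H]$ as $\sum_{t\ge t^*}\epsilon_t\gamma^t$ with $\epsilon_t\in\{0,1\}$. This range contains $[0,H/2]$. The policy can therefore use the two restart actions from time $t^*$ onward to make $W=H/2$ exactly. It is admissible for $\hat c=H/2$.

Grouping the episodes gives $X-\hat c=S_1+\dots+S_z$. The $S_i$ are independent and centered, and each is a sum of $k$ independent copies of $\xi_v$ with weights in $[1/2,1]$. For independent centered $Y_j$, the Marcinkiewicz–Zygmund inequality and Jensen's inequality give
$$K\,\mathbb E\Big|\sum_jY_j\Big|\ge\mathbb E\Big(\sum_jY_j^2\Big)^{1/2}\ge\Big(\sum_j(\mathbb E|Y_j|)^2\Big)^{1/2}.$$
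Hence $\mathbb ES_i^+=\frac12\mathbb E|S_i|\ge K^{-1}\sigma(L)\sqrt L$.

By the inequality of arithmetic and geometric means, $((\sum_iS_i)^+)^z\ge z^z\prod_iS_i^+$. Taking expectations and using (2),
$$\|(X-\hat c)^+\|_z\ge K^{-1}z\,\sigma(L)\sqrt L\ge K^{-1}\sigma(H/z)\sqrt{zH}.$$

If $\sigma=0$, then $X=\hat c$ and the probability bound is trivial. Otherwise put $Y=(X-\hat c)^+$. The Paley–Zygmund inequality applied to $Y^z$ gives
$$\mathbb P\big(Y\ge\tfrac12\|Y\|_z\big)\ge\tfrac14\big(\|Y\|_z/\|Y\|_{2z}\big)^{2z}\ge(Kn)^{-4z},$$
using the upper bound at $2z$. ∎

**Proof of Corollary 1.** By subadditivity, $\Gamma(N)/N$ converges to its infimum $\lambda$.

Suppose $\lambda=0$. For $N\le L$, we have $\Gamma(N)/\sqrt{NL}\le\min(\sqrt{N/L},\Gamma(N)/N)$, so $\sigma(L)/\sqrt L\to0$. Choose $L$ with $Kn^2\sigma(L)/\sqrt L\le\epsilon$ and take $z=H/L$ in the upper tail bound. This gives the first alternative.

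If $\lambda>0$, then $\sigma(H)\ge\lambda\sqrt{\lfloor H\rfloor}$, and Theorem 2 with $z=1$ gives the second. The two alternatives are incompatible for large $H$. ∎

## D Proof of Theorem 3

Let $q=2^{1-1/\alpha}\in(1/2,1)$. A state is a pair $(\theta,f)\in\{-1,1\}\times\{0,1,2\}$, and $b_0$ is uniform. The observation says whether the new flag $f$ is 0. There are two actions.

- *Tune* costs 0 and preserves $\theta$. With probability $1-q$ it fails and sets $f=0$. Otherwise it succeeds: flag 2 stays 2, while flags 0 and 1 become 1 or 2 with equal probability.
- *Work* costs $(1+\theta)/2$. It then redraws $\theta$ uniformly unless $f=2$, and sets $f=0$.

**Upper bound.** Fix a prior and a deterministic policy. Let $\theta_i$ be the sign at the $i$th work step before time $N$, and put $Y=\sum_i\theta_i$. The history is determined by the i.i.d. success indicators of the tune steps, so later observations carry no information about earlier states. Hence $\Delta_N=\frac12(Y-\mathbb E[Y\mid h_N])$, and $\mathbb E|\Delta_N|\le\mathbb E|Y|$.

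For $i\ge2$, let $k_i$ be the number of consecutive successful tune steps immediately before the $i$th work step. Given $h_N$, these work steps redraw $\theta$ independently, with probabilities $2^{-k_i}$. Thus, for $2\le i<j$,
$$\mathbb E[\theta_i\theta_j\mid h_N]=\prod_{l=i}^{j-1}(1-2^{-k_l}).$$
Let $Y_k$ be the sum of the $\theta_i$ with $i\ge2$ and $k_i=k$, and let $N_k$ be the number of terms. Terms $d$ places apart in this sum have conditional mean product at most $(1-2^{-k})^d$. Therefore $\mathbb E[Y_k^2\mid h_N]\le2^{k+1}N_k$.

The expected number of work steps with $k_i\ge k$ is at most $Nq^k$, since each is preceded by its own window of $k$ successes. Taking $k^*=\lceil\alpha\log_2N\rceil$ and using $2q>1$,
$$\mathbb E|Y|\le1+\sum_{k<k^*}\sqrt{2N(2q)^k}+Nq^{k^*}=O(N^\alpha).$$

**Lower bound.** Start with $f=0$ and $\theta$ uniform, so that every work step is charged $1/2$. For large $N$, put $k=\lfloor\alpha\log_2((1-q)N)\rfloor\ge1$. In one round, tune until there are $k$ consecutive successes, then work. A round has expected length
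$$\frac{q^{-k}-1}{1-q}+1\le\frac{q^{-k}}{1-q}.$$

Play $2^{k-1}$ rounds and then tune forever. The rounds have expected total length at most $N/2$, so they finish by time $N$ with probability at least $1/2$. Given the observations, $\theta$ is never redrawn with probability at least $1-2^{k-1}2^{-k}=1/2$. When both events occur, $|\Delta_N|=2^{k-2}$. Hence $\Gamma(N)\ge2^{k-4}=\Omega(N^\alpha)$. ∎

## E Proof of Theorem 4

We bound $\mathbb P(X\ge\hat c+x,\ W\le\hat c)$ for every deterministic policy. Mixing over policies and Proposition 1 then give the theorem. Put $U_t=b_t(s_t)^{-1/2}\ge1$ and $d_t=2\sqrt{D\rho^t}$.

**Consequences of forgetting.** Fix a prior $b$ and a state $s$ with $b(s)>0$. For a history $h$ of length $t$, write $b_h$ and $b_h^s$ for the two posteriors. By convexity, (3) also holds with $b$ in place of $s$. The triangle inequality through $\bar b_t$ and Cauchy–Schwarz give
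$$\sum_h\sqrt{P^s(h)P^b(h)\,\|b^s_h-b_h\|_1}\le d_t. \tag{11}$$

For each state $j$, we have $b(s)P^s(h)b^s_h(j)\le P^b(h)b_h(j)$. Summing over $j$ gives $P^s(h)\le P^b(h)/b(s)$, so (11) implies
$$\tfrac12\,\mathbb E^s\|b^s_t-b_t\|_1\le b(s)^{-1/2}d_t.$$
Combining the inequality for state $j$ with $\sqrt{b^s_h(j)}\le\sqrt{b_h(j)}+\|b^s_h-b_h\|_1^{1/2}$ gives
$$\frac{b^s_h(j)}{\sqrt{b_h(j)}}\le\sqrt{b^s_h(j)}+\sqrt{\frac{P^b(h)\,\|b^s_h-b_h\|_1}{b(s)P^s(h)}}.$$
Multiply this by $P^s(h)$, sum over $h$ and $j$, and use (11). Applying both estimates from time $t$ yields
$$|\mathbb E[\delta_{t+k}\mid\mathcal G_t]|\le\min(1,U_td_k),\qquad\mathbb E[U_{t+k}\mid\mathcal G_t]\le\sqrt n+nd_kU_t. \tag{12}$$

Choose $m\ge1$ with $nd_m\le1/2$, and define
$$\Phi_t=\sum_{k\ge0}\gamma^k\,\mathbb E[\delta_{t+k}\mid\mathcal G_t],\qquad\Psi_t=2\sum_{k<m}\mathbb E[U_{t+k}\mid\mathcal G_t].$$
Then $\gamma\,\mathbb E[\Phi_{t+1}\mid\mathcal G_t]=\Phi_t-\delta_t$ and $\mathbb E\Phi_0=0$. By (12), there is a $B\ge2\sqrt n$, depending only on $n$, $D$ and $\rho$, with
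$$|\Phi_t|\le B\ln(eU_t),\qquad U_t\le\Psi_t\le BU_t,\qquad\mathbb E[\Psi_{t+1}\mid\mathcal G_t]\le\Psi_t-U_t+B.$$

**A supermartingale.** Put
$$y=\hat c+x,\qquad\eta=y/H,\qquad\ell=\ln(2B/\eta)\ge1,\qquad\lambda=\frac{x}{16B\ell y},$$
and let $F_t=1+\gamma^t(\lambda\Phi_t+\lambda^2\eta\Psi_t)$.

For every $\theta>0$, we have $\ln(eU)\le\theta U+\ln(1/\theta)$. Taking $\theta=\lambda\eta/B$ gives
$$F_t\ge1-\lambda B\ln\frac{B^2}\eta-\lambda B\ln\frac1{\lambda B}\ge1-\frac18-\frac1e>\frac12.$$
Taking $\theta=\eta/(2B)$ and using $\lambda B\le1/2$ gives $|F_t-1|\le\lambda B\ell+\lambda\eta U_t$. Moreover,
$$\mathbb E[F_{t+1}\mid\mathcal G_t]\le F_t-\gamma^t\big(\lambda\delta_t+\lambda^2\eta(U_t-B)\big).$$
Using $\ln v\le v-1$ and $|\delta_t|\le1$, we obtain
$$\begin{aligned}\lambda\gamma^t\delta_t+\ln\frac{\mathbb E[F_{t+1}\mid\mathcal G_t]}{F_t}&\le\frac{\gamma^t}{F_t}\Big(\lambda\delta_t(F_t-1)-\lambda^2\eta(U_t-B)\Big)\\&\le2\lambda^2B\gamma^t(\ell|\delta_t|+\eta).\end{aligned}$$
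Therefore
$$F_t\exp\Big(\sum_{u<t}\gamma^u\big[\lambda\delta_u-2\lambda^2B(\ell|\delta_u|+\eta)\big]\Big)$$
is a positive supermartingale. Since $\mathbb EU_0\le\sqrt n$, its initial mean is at most $1+\lambda^2B^2\le3/2$. Using $F_t>1/2$, Fatou's lemma and $\sum_t\gamma^t|\delta_t|\le X+W$, we get
$$\mathbb E\exp\Big(\lambda(X-W)-2\lambda^2B\big(\ell(X+W)+y\big)\Big)\le3.$$

The exponent increases with $X$ and decreases with $W$. On $\{X\ge y,\ W\le\hat c\}$, it is at least
$$\lambda x-6\lambda^2B\ell y\ge\frac{x^2}{26B\ell y}.$$
Since $\ell\le\ln(2B)\ln(eH/y)$, Markov's inequality proves the theorem with $K'=26B\ln(2B)$. ∎

## F Proof of Proposition 2

The states are *good* and *bad*, and there are three actions.

- *Break* moves to bad.
- *Repair* turns bad into good with probability $1/2$ and leaves good unchanged.
- *Work* preserves the state and costs 1 in bad. In good, it emits "clear" with probability $1/2$.

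All other costs are 0, and all other observations are "silent".

**Forgetting.** Let $M_{a,o}(s,s')=T(s,a,s')Z(s',a,o)$, and let $M_h$ be the product along $h$, with row sums $p_1,p_2$. For either initial state $s$, direct calculation gives
$$P^s(h)\,\|b^s_h-\bar b_h\|_1=\frac{2|\det M_h|}{p_1+p_2}\le|\det M_h|^{1/2},$$
where we used $|\det M_h|\le p_1p_2$. Every action has $\sum_o|\det M_{a,o}|^{1/2}\le2^{-1/2}$. So (3) holds with $D=1$ and $\rho=2^{-1/2}$.

**The policy.** All estimates below hold far enough along the sequence. Put $\ell=\lfloor\log_2(H/\hat c)\rfloor-4$ and $g=1+\ell^{1/4}\sqrt{\hat c}$. An episode consists of one break, $\ell$ repairs and $\ell$ work steps.

Episodes are independent, and the state during work is bad with probability $2^{-\ell}$. After $j$ work steps, the belief in bad is at most $2^{j-\ell}$. Each episode is therefore charged at most 1.

At least $H/(5\ell)$ episodes fit in the first $H/2$ steps, each with expected discounted cost in $[\ell2^{-\ell}/2,\,1]$. Their total mean exceeds $\hat c$, since $2^{-\ell}\ge16\hat c/H$. Keep an initial sequence of these episodes with total mean $\mu\in[\hat c-g-1,\hat c-g]$. Let $X^*$ and $W^*$ be its realized and charged costs.

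The policy plays these episodes and then repairs forever. It switches to repairing early if the charge exceeds $\hat c-1$ at the start of an episode, so it is admissible. Since $\operatorname{Var}W^*\le\mu$, Chebyshev's inequality bounds the probability of an early switch by $\ell^{-1/2}\to0$. Otherwise $X=X^*$.

The variable $X^*$ is a sum of independent Bernoulli$(2^{-\ell})$ variables with weights in $[\ell/2,\ell]$. Hence
$$\operatorname{Var}X^*\ge\tfrac12\ell\mu(1-2^{-\ell})\ge\tfrac14\hat c\ln(H/\hat c).$$
Both $\ell$ and $g$ are $o(\sqrt{\operatorname{Var}X^*})$. By Lindeberg's theorem, $(X^*-\hat c)/\sqrt{\operatorname{Var}X^*}$ converges in law to $\mathcal N(0,1)$, which proves the claim. ∎
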